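# Task Switching Makes Shared Representations Robust: Cognitive Reserve at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Raoof, Gkalitsiou and Dimakis explain the robustness of multitask networks to weight noise through the SVD factorization of a matrix of linear tasks. We ask which factorization a network reaches when it is trained by switching between its tasks. We prove that interference between tasks keeps reshaping the network long after the loss has converged. With step size $\eta$, the shared layer $W$ follows an explicit trajectory for order $\eta^{-4}$ epochs. It then locks at $WW^\top\approx(2/\eta)I$ and stays there for a superpolynomially long time. This holds for generic tasks and initializations at every bottleneck width. The trained network is a rotated and rescaled SVD solution, and it tolerates $2/\eta$ times as much noise variance in the shared layer. Single-task training and simultaneous training on all tasks give no comparable gain.

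## 1 Introduction

Bilingual people appear to retain cognitive function under more neural damage than monolinguals, a phenomenon known as cognitive reserve. Daras et al. [1] found an analogue in artificial networks. A multitask model starts out slightly worse than a single-task model, but overtakes it as the weights are corrupted. In their linear theory, the error grows with the noise at a rate equal to the mean squared norm of the task heads. They call this rate the *robustness slope*.

The loss does not determine this slope, since an optimal predictor can be split between the shared layer and the heads in infinitely many ways. The analysis in [1] chooses the SVD factorization and leaves open whether gradient descent adds further regularization. The choice matters. For tasks of equal norm, we show that the error curves of SVD solutions cross only where every model is as bad as predicting zero.

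A bilingual speaker uses one language at a time, and multitask networks are often trained on one task at a time. We ask whether *the switching itself* creates robustness.

**Our Contributions:** We analyze gradient descent in the model of [1] when the tasks are visited one by one in random order.

- We determine the long-time trajectory of the shared layer in closed form. It is governed by one matrix, which measures interference between the tasks.
- We prove that all squared singular values of the shared layer climb to the stability threshold $2/\eta$ and remain there, while the predictor stays nearly optimal. Training therefore selects the orthogonal factorization that [1] assumes.
- We show that the final slope is $\eta/2$ times that of the SVD solution. This gives a cross-over on individual tasks, at a noise level where both models still beat the zero predictor.

The results concern the discrete algorithm and use no diffusion approximation.

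## 2 Theoretical Analysis

**Building intuition.** Take two unit task vectors $c_1=(p,q)$ and $c_2=(p,-q)$ with $p>q>0$, sharing one neuron $w$. For every $a>0$, the neuron $w=(\sqrt a,0)$ with heads $\gamma_1=\gamma_2=p/\sqrt a$ is optimal, so the summed gradient vanishes.

Now train on the tasks in turn. A step on task 1 leaves its head unchanged and tilts $w$ towards $c_1$ by $\eta pq/\sqrt a$. Task 2 then finds the neuron slightly worse for its own purposes. It tilts the neuron back, and it also lowers its head by about $\eta^2pq^2/\sqrt a$. The tilts cancel, but $\|w\|^2-\gamma_1^2-\gamma_2^2$ has risen by about $2\eta^2p^2q^2/a$. Gradient flow conserves this quantity, so relaxing back to the optimum does not undo the change.

This suggests that $a\approx 2pq\,\eta\sqrt n$ after $n$ rounds. The growth should stop at $a=2/\eta$, where a step on a head becomes unstable. We prove that this picture holds in general.

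**Analysis.** Let $C=[c_1,\dots,c_T]\in\mathbb R^{d\times T}$. Task $i$ has inputs $x\sim\mathcal N(0,I_d)$ and labels $c_i^\top x$. The network predicts $\gamma_i^\top Wx$, where $W\in\mathbb R^{k\times d}$ and $\Gamma=[\gamma_1,\dots,\gamma_T]$. As in [1], we use the population losses
$$\mathcal L_i=\tfrac12\|c_i-W^\top\gamma_i\|^2,\qquad \mathcal L=\sum_i\mathcal L_i .$$
Matrix norms and inner products are Frobenius.

Add independent $\mathcal N(0,\sigma^2)$ noise to the entries of $W$, and write $u=d\sigma^2$. Averaging over the noise and the input gives
$$\mathrm{MSE}^i(u)=\|c_i-W^\top\gamma_i\|^2+u\|\gamma_i\|^2. \tag{1}$$
The robustness slope is $\|\Gamma\|^2/T$. The zero predictor has error $\|c_i\|^2$, which we call *chance level*.

Let $P_*$ project onto the top $k$ left singular vectors of $C$. Put $\hat C=P_*C$, $\hat c_i=P_*c_i$ and $r_i=c_i-\hat c_i$. The SVD solution has these singular vectors as the rows of $W_{\rm SVD}$, and $\Gamma_{\rm SVD}=W_{\rm SVD}C$. Its slope is $R(T)=\frac1T\sum_{j\le k}\sigma_j(C)^2$.

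**Proposition 2.1 (Without switching).** *Let the task vectors have unit norm.*

*(a) The SVD solution has average error $1+R(T)(u-1)$. Hence two SVD solutions with different slopes cross exactly at $u=1$, at chance level.*

*(b) Run gradient descent on $\mathcal L$ from a fixed initialization, with any $T\ge1$. There is a constant $A$ such that, for all small $\eta$, every iterate satisfies $\mathrm{MSE}^i(u)\ge u/(u+A)$ for all $i$ and $u$.*

**Definition 2.2 (Task switching).** Each epoch visits the $T$ tasks in a fresh, uniformly random order. On visiting task $i$, it takes one gradient step on $\mathcal L_i$:
$$e=c_i-W^\top\gamma_i,\qquad (W,\gamma_i)\leftarrow(W+\eta\gamma_ie^\top,\ \gamma_i+\eta We).$$
We write $(W_n,\Gamma_n)$ for the state after $n$ epochs.

**Definition 2.3 (Interference matrix).** Let
$$K=\sum_{i=1}^T\|r_i\|^2\,\hat c_i\hat c_i^\top,\qquad N(s)=\min\{\sqrt{2sK},\,2\},$$
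where the square root and the minimum act on eigenvalues. Let $\kappa$ be the $k$-th largest eigenvalue of $K$.

A task contributes to $K$ when it uses the shared subspace but does not fit inside it.

**Theorem 2.4 (Dynamics of task switching).** *Fix $C$ with $\sigma_k(C)>\sigma_{k+1}(C)$ and $\kappa>0$. Fix an initialization from which the gradient flow of $\mathcal L$ converges to a global minimizer. There are constants $\alpha,A>0$ with the following property.*

*Let $\theta>0$, and let $\Lambda=\Lambda(\eta)$ satisfy $\Lambda/\log(1/\eta)\to\infty$ and $\eta\Lambda\to0$ as $\eta\to0$. For all small $\eta$, with probability at least $1-e^{-\alpha\Lambda}$, the following hold for every epoch $\eta^{-2}\le n\le e^{\alpha\Lambda}$.*

*(a) The predictor stays nearly optimal: $\|W_n^\top\Gamma_n-\hat C\|\le A\eta\Lambda$.*

*(b) All eigenvalues of $W_nW_n^\top$ are within a factor $A$ of $\min\{\eta\sqrt n,1/\eta\}$, and*
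$$\|\eta W_n^\top W_n-N(\eta^4n)\|\le\theta .$$

*(c) If $\eta^4n\ge 2/\kappa+\theta$, then*
$$\|\eta W_nW_n^\top-2I_k\|\le A\eta^2\Lambda .$$

**Remark 2.5.** The hypotheses are generic when $k<\min\{T,d\}$. We have $\kappa>0$ whenever all $r_i\neq0$. This and the spectral gap hold almost surely for the Gaussian tasks of [1]. For two-layer linear networks with squared loss and nonsingular input covariance, gradient flow converges to a global minimizer from almost every initialization [2]. Any global minimizer is also an admissible initialization.

**Connection with the SVD solution.** By part (b), an eigendirection of $K$ with eigenvalue $\lambda>0$ grows until epoch $2/(\lambda\eta^4)$ and then stops. The slower directions continue until they reach the same ceiling. The rows of $W$ therefore become orthogonal and of equal length, although nothing in the loss asks for this.

**Corollary 2.6 (Robustness).** *In the regime of Theorem 2.4(c), there are orthogonal matrices $U_n$ with*
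$$\sqrt{\eta/2}\;W_n=U_nW_{\rm SVD}+O(\eta\Lambda),\qquad \sqrt{2/\eta}\;\Gamma_n=U_n\Gamma_{\rm SVD}+O(\eta\Lambda).$$
*The robustness slope is $(1+o(1))\frac\eta2R(T)$, and for every task*
$$\mathrm{MSE}^i(u)=\|r_i\|^2+o(1)+\tfrac\eta2\big(\|\hat c_i\|^2+o(1)\big)u .$$

**Remark 2.7.** Consider a unit task with $\hat c_i\ne0$. Its single-task SVD solution has error $u$. The switching network overtakes it at $u=\|r_i\|^2+o(1)<1$, and reaches chance level only at $u=(2+o(1))/\eta$. In the range $1\ll u\ll1/\eta$, the switching network keeps its noiseless error up to $o(1)$, while the networks of Proposition 2.1(b) have error at least $1-o(1)$.

For example, take two unit tasks at angle $60^\circ$ and $k=1$. Then $\kappa=3/8$, and to leading order we obtain the following.

| Network | Error on task 1 | Reaches chance level at |
|---|---|---|
| One task, SVD solution | $u$ | $u=1$ |
| Two tasks, SVD solution | $1/4+3u/4$ | $u=1$ |
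| Two tasks, switching | $1/4+3\eta u/8$ | $u=2/\eta$ |

## 3 Related Work

**Robustness of linear representations.** The model, the noise and the slope come from [1]. Braun, Grant and Saxe [3] study which solutions of a linear network are least sensitive to parameter noise. Our question is which solution a given algorithm reaches.

**Drift along minimizers.** Gradient flow conserves $WW^\top-\Gamma\Gamma^\top$ [4], and discrete or noisy steps break this law [5]. Ziyin et al. [6] show that gradient noise drives such quantities towards a noise equilibrium, which may lie at infinity. Xu et al. [7] compute the sharpness at the equilibrium for noisy labels, and Yoo, Song and Yun [8] relate layer imbalance to sharpness at width one. Li, Wang and Arora [9] prove a general limit theorem for the drift over $O(\eta^{-2})$ steps. Our theorem begins at that time scale and follows the parameters to size $\eta^{-1/2}$.

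The closest work is by Pashakhanloo and Zavatone-Veth [10]. For undercomplete linear autoencoders, they derive an effective model whose scales grow like the square root of time. They note that this growth cannot persist in discrete time, and they expect the scales to meet the stability threshold in sequence. The qualitative picture of growth followed by saturation thus appears there, for a different model. Theorem 2.4 proves it for task switching, and controls the actual iterates through every contact with the threshold and long afterwards.

**Edge of stability.** Cohen et al. [11] documented training at sharpness $2/\eta$. Damian, Nichani and Lee [12] explained it by self-stabilization, assuming progressive sharpening. Our potential function is a matrix version of their feedback between sharpness and oscillation. The complementarity argument in Appendix A.5 follows the idea of central flows [13]; see [14, 15] for recent derivations and [16] for SGD. A central flow is driven by the gradient of the full loss, which vanishes on the minimizers along which our network moves. Here switching both drives the sharpening and supplies the randomness that prevents overshoot.

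## 4 Conclusions

In the linear model of cognitive reserve, switching between tasks that compete for a representation acts as a regularizer. It produces the SVD factorization up to rotation and scale, and it shrinks the heads as far as stability allows. The interference matrix determines how long this takes, and the step size determines the final gain. It remains open whether the same mechanism operates in nonlinear or multilingual networks.

## A Proofs

The letters $\alpha$ and $A$ denote small and large positive constants that may change from line to line. Unless stated otherwise, they depend only on $C$, $k$ and the initialization. We always take $\eta$ small. Scalars in matrix expressions stand for multiples of the identity. Put $Q=WW^\top-\Gamma\Gamma^\top$.

### A.1 Proof of Proposition 2.1

For the SVD solution, $\|C-\hat C\|^2/T=1-R(T)$. Part (a) follows from (1).

For (b), the identity
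$$\|WW^\top\|^2+\|\Gamma\Gamma^\top\|^2=\|Q\|^2+2\|W^\top\Gamma\|^2$$
shows that the set $\{\mathcal L\le\mathcal L(W_0,\Gamma_0),\ \|Q-Q_0\|\le1\}$ is compact. A step from this set lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. It changes $Q$ by at most $\eta^2\|\nabla\mathcal L\|^2$, because the first-order terms cancel. The total change in $Q$ is therefore $O(\eta)$, and the iterates never leave the set.

Hence $\|\gamma_i\|^2\ge\|W^\top\gamma_i\|^2/A$. Substituting in (1) and minimizing over the vector $W^\top\gamma_i$ gives the claim. ∎

### A.2 One epoch

Given a scale $a>0$, put
$$V=W^\top/\sqrt a,\qquad H=\sqrt a\,\Gamma,\qquad \nu=\eta/a,\qquad\mu=\eta a .$$
A step on task $i$ adds $\nu eh_i^\top$ to $V$ and $\mu V^\top e$ to $h_i$. Define
$$E=C-VH,\quad G=V^\top E,\quad M=V^\top V,\quad V^\dagger=M^{-1}V^\top,\quad P=VV^\dagger .$$
With $E_*=C-\hat C$, the excess squared error is
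$$z^2=\|E\|^2-\|E_*\|^2=\|PE\|^2+F,\qquad F=\operatorname{tr}\big((P_*-P)CC^\top\big).$$
Small $z$ forces $V$ to have rank $k$. By the spectral gap, $P_*$ is the unique minimizer of $F$ among rank-$k$ projections, and its Hessian is nondegenerate. So for small $z$, with constants depending only on $C$ and $k$,
$$F\asymp\|P-P_*\|^2\asymp\|(I-P)CC^\top P\|^2,\qquad VH=PC-PE=\hat C+O(z). \tag{2}$$

Call a state *regular* if the singular values of $V$ lie in a fixed compact subset of $(0,\infty)$, $\mu\le1$, and $\bar z:=z+\nu$ is sufficiently small. In a regular state $H$ is bounded and $z^2\asymp\|G\|^2+F$.

A prime denotes the value one epoch later. The $i$-th columns of $\tilde E$ and $\tilde G$ are the values of $e$ and $V^\top e$ when task $i$ is visited. Write $j\prec i$ if $j$ is visited before $i$, and set
$$J_{ji}=\langle r_j,r_i\rangle\mathbf 1[j\prec i],\qquad \bar J=\mathbb EJ .$$

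**Lemma A.1.** *From a regular state, for every order of the tasks,*
$$V'=V+\nu EH^\top+O(\nu^2)=V+O(\nu\bar z),\qquad H'=H+\mu\tilde G, \tag{3}$$
$$\tilde G=G+\nu HJ+O(\nu\bar z),\qquad P_*\tilde E=P_*E+O(\nu\bar z), \tag{4}$$
$$Q'=Q+\eta\nu B-\eta\mu\,\tilde G\tilde G^\top,\qquad \tfrac\kappa2M^{-1}\preceq B\preceq2\|K\|M^{-1}. \tag{5}$$

*Proof.* Each head is updated once, so $V'=V+\nu\tilde EH^\top$ and $H'=H+\mu\tilde G$ exactly. When task $i$ is visited, the shared matrix equals $V+\nu\sum_{j\prec i}e_jh_j^\top+O(\nu^2)$. Therefore
$$\tilde e_i=e_i-\nu\sum_{j\prec i}\langle h_j,h_i\rangle e_j+O(\nu^2),$$
$$\tilde g_i=g_i+\nu\sum_{j\prec i}\big(\langle e_j,e_i\rangle h_j-\langle h_j,h_i\rangle g_j\big)+O(\nu^2).$$
Since $e_j=r_j+O(z)$, $P_*e_j=O(z)$ and $g_j=O(z)$, we obtain (4). Also $EH^\top=E(VH)^\top V^{\dagger\top}=O(z)$, because $E_*\hat C^\top=0$. This gives (3).

A single step changes $Q$ by exactly $\eta^2\big(\|e\|^2\gamma_i\gamma_i^\top-We(We)^\top\big)$. This is the identity in (5), with
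$$B=\sum_i\|\tilde e_i\|^2h_ih_i^\top=V^\dagger KV^{\dagger\top}+O(\bar z).$$
The bounds on $B$ follow from $\kappa P_*\preceq K\preceq\|K\|P_*$ and $V^\dagger P_*V^{\dagger\top}=M^{-1}+O(z)$. ∎

### A.3 Growth below the threshold

**Lemma A.2.** *There is $s_0\in(0,2/\kappa)$ such that the following holds for every sequence of orders, with $n_1=\lfloor s_0\eta^{-4}\rfloor$. For $\eta^{-2}\le n\le n_1$, we have $z_n=O(\eta)$, and the eigenvalues of $W_nW_n^\top$ are of order $\eta\sqrt n$ and at most $1/(2\eta)$. Moreover,*
$$\sum_{\eta^{-2}\le n<n_1}\|\Gamma_{n+1}-\Gamma_n\|^2=O(\eta).$$

*Proof.* Let $\zeta>0$ be a small constant. On bounded sets, an epoch agrees with an Euler step of gradient flow up to $O(\eta^2)$. The flow conserves $Q$ and converges to a minimizer. So at some $n_0=O_\zeta(1/\eta)$ we have $z_{n_0}\le\zeta$ and $\|Q_{n_0}\|\le q:=\|Q_0\|+1$.

Put $w_n=\sqrt{1+\eta^2n}$. We prove by induction, for $n_0\le n\le n_1$, that
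$$z_n\le\zeta,\qquad Q_n\succeq-(q+1),\qquad \alpha_0w_n\preceq W_nW_n^\top\preceq A_0w_n. \tag{6}$$
The constants $\alpha_0,A_0$ will depend only on $C,k,q$. We then choose $\zeta$ and $s_0$ so that (6) implies regularity at the scale $a=\lambda_{\max}(W_nW_n^\top)$, with $\mu\le1/2$. At this scale $V$ has operator norm $1$, and $\nu=O(\mu)$.

*The loss.* Let $Z=EH^\top$ and $\tilde Z=\tilde EH^\top=Z+O(\nu)$. Expanding $\|E'\|^2$ gives
$$z'^2\le z^2-2\nu\langle Z,\tilde Z\rangle-2\mu\langle G,\tilde G\rangle+\mu^2\|\tilde G\|^2+O\big(\mu\nu\|\tilde Z\|\|\tilde G\|+\nu^2\|\tilde Z\|^2\big).$$
Since $\mu\nu=\eta^2$, the last term is $O(\eta)(\nu\|\tilde Z\|^2+\mu\|\tilde G\|^2)$. Using $-2\langle x,y\rangle=\|x-y\|^2-\|x\|^2-\|y\|^2$, we get
$$z'^2\le z^2-\nu\|Z\|^2-\mu\|G\|^2-\tfrac\mu4\|\tilde G\|^2+O(\eta^2\nu).$$
Now $(I-P)ZV^\top=(I-P)CC^\top P+O(\|G\|)$, so (2) gives $z^2\le A(\|Z\|^2+\|G\|^2)$. Writing $d_n=\|\Gamma_{n+1}-\Gamma_n\|^2=\eta\mu\|\tilde G\|^2$, we obtain
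$$z_{n+1}^2\le(1-\alpha\nu_n)z_n^2-\frac{d_n}{4\eta}+A\eta^2\nu_n. \tag{7}$$

Suppose (6) holds before time $n$. Then (7) gives $z_n\le\zeta$. Since $\sum_{m=n_0}^{n-1}\nu_m=O(\sqrt n)=O(\eta^{-2})$, it also gives $\sum_{m=n_0}^{n-1}d_m=O(\eta)$. By (5), $Q_n\succeq-(q+1)$.

*The scale.* When $z\le\zeta$, (2) shows that $W^\top\Gamma$ has $k$ singular values of order one. Hence $\Gamma\Gamma^\top$ lies between two constant multiples of $(WW^\top)^{-1}$. Combined with $Q\succeq-(q+1)$, this gives $WW^\top\succeq m_0$ and then $\Gamma\Gamma^\top\preceq b$, where $m_0,b>0$ depend only on $C,k,q$. Thus $Y=Q+b$ satisfies
$$m_0\preceq WW^\top\preceq Y\preceq(1+b/m_0)WW^\top .$$

By (5), $Y'\preceq Y+A_1\eta^2Y^{-1}$ with $A_1=2\|K\|(1+b/m_0)$. So $\lambda_{\max}(Y)^2$ grows by at most $3A_1\eta^2$ per epoch, and $Y_n\preceq A_0w_n$ with $A_0^2=(q+b)^2+3A_1$. In the other direction, (5) gives
$$Y_n\succeq m_0+\sum_{m=n_0}^{n-1}\Big(\frac{\kappa\eta^2}{2A_0w_m}-d_m\Big)\succeq\tfrac12\min\{m_0,\kappa/A_0\}\,w_n .$$
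This determines $\alpha_0$ and proves (6), including the base case.

Finally, $\sum_{n_0\le m<\eta^{-2}}\nu_m\ge\alpha/\eta$. So (7) gives $z_n^2=O(\eta^2)$ for $n\ge\eta^{-2}$. ∎

### A.4 Locking at the threshold

From now on take $a=1/\eta$. Then $\mu=1$ and $\nu=\epsilon:=\eta^2$. Put $\delta=\epsilon\Lambda$ and
$$S=\eta Q=M-\epsilon HH^\top,\qquad X=G+\epsilon V^\dagger C\bar J,\qquad \xi=V^\top C(\bar J-J).$$

**Lemma A.3.** *From a regular state, $\tilde G=X+O(\epsilon)$ and*
$$S'=S+\epsilon^2B-\epsilon\tilde G\tilde G^\top,\qquad \alpha\preceq B\preceq A, \tag{8}$$
$$X'=(I-S)X+\epsilon\xi+O(\epsilon\bar z), \tag{9}$$
$$F'\le(1-\alpha\epsilon)F+\epsilon\langle\Psi(V),\tilde G\rangle+A\epsilon^2(z^2+\epsilon), \tag{10}$$
*where $\Psi$ is smooth and $\Psi(V)=O(\sqrt F)$. Given the state, $\xi$ is bounded and centered, and $\mathbb E\|\xi^\top v\|^2\ge\alpha$ for every unit $v\in\mathbb R^k$.*

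*Proof.* Equation (8) restates (5). By (3), (4) and $MH=V^\top C-G$,
$$G'=G-M\tilde G+O(\epsilon\bar z)=(I-M)G-\epsilon V^\top CJ+O(\epsilon\bar z).$$
Substituting the definition of $X$ and using $M=S+O(\epsilon)$ gives (9).

The gradient of $F$ in $V$ is $-2\Theta$, where $\Theta=(I-P)CC^\top V^{\dagger\top}$. By (2), $\|\Theta\|^2\asymp F$. Since $H=V^\dagger C-M^{-1}G$,
$$(I-P)EH^\top=\Theta-(I-P)CG^\top M^{-1}.$$
With $\Psi=2M^{-1}\Theta^\top C$, Taylor expansion and (3) give
$$F'=F-2\epsilon\|\Theta\|^2+\epsilon\langle\Psi,\tilde G\rangle+O(\epsilon^2\sqrt F+\epsilon^2\bar z^2).$$
Young's inequality yields (10).

For the variance bound, let $y\in\operatorname{range}P_*$ and $f=C^\top y$. Suppose $f^\top J$ does not depend on the order. Swapping two adjacent tasks shows that $f_j\langle r_j,r_i\rangle=0$ for all $i\ne j$. We also have $\sum_if_ir_i=E_*C^\top y=0$. Taking the inner product with $f_jr_j$ gives $f_j^2\|r_j\|^2=0$ for every $j$. Thus $y^\top Ky=0$, and so $y=0$.

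The quadratic form $y\mapsto\mathbb E\|y^\top C(J-\bar J)\|^2$ is therefore positive definite on $\operatorname{range}P_*$. The vector $Vv$ has norm of order one and lies within $O(z)$ of this space, which proves the bound. ∎

We use a standard consequence of Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. Let $\omega_j$ be bounded martingale differences, and let $x_j$ be determined before $\omega_j$. For fixed $m$ and $t,\lambda>0$, with probability at least $1-e^{-\lambda}$,
$$\sum_{j=m}^{n-1}\langle x_j,\omega_j\rangle\le t\sum_{j=m}^{n-1}\|x_j\|^2+\frac{A\lambda}{t}\qquad\text{for all }n\ge m. \tag{11}$$

Define
$$D=2+3\delta-S,\qquad \mathcal D=\langle X,DX\rangle+\delta F,\qquad \ell_n=\lambda_{\min}(S_n).$$
In a regular state with $S\preceq2+2\delta$, we have $D\succeq\delta$ and hence
$$z^2\le A(\mathcal D/\delta+\epsilon^2). \tag{12}$$

**Lemma A.4.** *With probability at least $1-e^{-\alpha\Lambda}$, for all $n_1\le m\le n\le e^{\alpha\Lambda}$, the state at time $n$ is regular and*
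$$z_n^2\le A\epsilon\Lambda^2,\qquad\sum_{j=m}^{n-1}\mathcal D_j\le A\delta\big(\Lambda+\epsilon(n-m)\big), \tag{13}$$
$$\min\{\ell_m+\alpha\epsilon^2(n-m),\,2\}-A\delta\ \preceq\ S_n\ \preceq\ 2+2\delta. \tag{14}$$

*Proof.* By Lemma A.2, $2\alpha_1\preceq S_{n_1}\preceq1/2$ for some constant $\alpha_1>0$. Let $\tau$ be the first $n\ge n_1$ at which one of the conditions
$$z_n\le\zeta_1,\qquad S_n\succeq\alpha_1,\qquad S_n\preceq2+2\delta$$
fails. We choose the constant $\zeta_1$ small enough that all states before $\tau$ are regular. All martingales below are stopped at $\tau$, and all times are at most $e^{\alpha\Lambda}$. We rule out the three failures in turn.

**Step 1: the loss stays small.** Let $\phi(x)=(x-2+\delta)_+^2$. For a small constant $\beta\in(0,1)$, set
$$\Phi=\operatorname{tr}\phi(S)+\epsilon\|X\|^2+\beta\delta F .$$
The first term is the squared distance from $S$ to the convex set of symmetric matrices $\preceq2-\delta$. Its gradient $\dot\phi(S)=2(S-2+\delta)_+$ is therefore 2-Lipschitz. Before $\tau$ this gradient is $O(\delta)$. So (8)–(10) give
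$$\operatorname{tr}\phi(S')\le\operatorname{tr}\phi(S)-\epsilon\langle X,\dot\phi(S)X\rangle+A\epsilon^2(\delta+\bar z^2),$$
$$\epsilon\|X'\|^2\le\epsilon\|(I-S)X\|^2+2\epsilon^2\langle(I-S)X,\xi\rangle+A\epsilon^2(\epsilon+\bar z^2),$$
$$F'\le(1-\alpha\epsilon)F+A\epsilon\|X\|^2+A\epsilon^3 .$$

For $x\in[\alpha_1,2+2\delta]$ we have
$$(1-x)^2-1-\dot\phi(x)\le-\alpha(2+3\delta-x).$$
Indeed, the left side equals $-x(2-x)$ when $x\le2-\delta$, and equals $(x-2)^2-2\delta\le-\delta$ otherwise.

Add the three estimates with $\beta$ small. By (12), the terms $\epsilon^2\bar z^2$ are $O(\epsilon\mathcal D/\Lambda+\epsilon^4)$ and can be absorbed. This gives
$$\Phi'-\Phi\le-\alpha\epsilon\mathcal D+A\delta\epsilon^2+2\epsilon^2\langle(I-S)X,\xi\rangle .$$
Apply (11) with $t=1$ and $\lambda=\Lambda$, and take a union bound over $m$. For all $n_1\le m\le n\le\tau$,
$$\Phi_n\le\Phi_m+\sum_{j=m}^{n-1}\big(A\delta\epsilon^2-\alpha\epsilon\mathcal D_j\big)+A\delta^2. \tag{15}$$

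Given $n$, choose $m$ to be the last index before $n$ whose summand is nonnegative. Then $\mathcal D_m=O(\delta\epsilon)$, so $\Phi_m\le9k\delta^2+\mathcal D_m=O(\delta^2)$. If there is no such index, take $m=n_1$, where $\Phi=O(\delta^2)$ by Lemma A.2. In both cases (15) gives $\Phi_n=O(\delta^2)$.

It follows that $\|X_n\|^2=O(\epsilon\Lambda^2)$ and $F_n=O(\delta)$. This proves the first bound in (13) for $n\le\tau$; at $\tau$ itself we use that $V_\tau=V_{\tau-1}+O(\epsilon)$ is still well conditioned. Inserting $\Phi_m=O(\delta^2)$ in (15) proves the second bound. In particular, the condition $z\le\zeta_1$ does not fail.

**Step 2: the smallest eigenvalue rises.** Let $A_2$ be a large constant. Suppose that $j<\tau$ and $\ell_{j+1}\le2-A_2\delta$, and let $v$ be a corresponding unit eigenvector of $S_{j+1}$. By (8), $0\preceq D_{j+1}\preceq2D_j$. Since $v$ is an eigenvector of $D_{j+1}$, we get $A_2\delta\,vv^\top\preceq2D_j$. Evaluating (8) at $v$ gives
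$$\ell_{j+1}\ge\ell_j+\alpha\epsilon^2-\epsilon\|\tilde G_j^\top v\|^2\ge\ell_j+\alpha\epsilon^2-\frac{A\epsilon}{A_2\delta}(\mathcal D_j+\epsilon^2).$$
By (13), over $t$ consecutive such epochs the last terms sum to at most $(A/A_2)(\delta+\epsilon^2t)$. Choose $A_2$ so that $A/A_2\le\alpha/2$.

Now sum from the last time in $[m,n]$ at which $\ell>2-A_2\delta$, or from $m$ if there is no such time. This proves the lower bound in (14) for $n\le\tau$. In particular, the condition $S\succeq\alpha_1$ does not fail.

**Step 3: the largest eigenvalue does not overshoot.** Suppose $\lambda_{\max}(S_\tau)>2+2\delta$. By (8), $\lambda_{\max}(S)$ rises by at most $A\epsilon^2$ per epoch. It was therefore at least $2+\delta$ during the preceding $\lfloor\alpha\Lambda/\epsilon\rfloor$ epochs. By (12) and (13), the sum of $z^2$ over these epochs is $O(\Lambda)$.

Split them into blocks of length $L=\lceil1/\epsilon\rceil$. Some block has a starting time $m$ satisfying
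$$m+L\le\tau,\qquad\lambda_{\max}(S_m)\ge2+\delta,\qquad\sum_{j=0}^{L-1}z_{m+j}^2\le A_3, \tag{16}$$
where $A_3$ is a constant. We show that for each fixed $m$, the event (16) has probability at most $2e^{-\alpha\Lambda}$.

Condition on the history up to time $m$. Let $v$ be a top unit eigenvector of $S_m$, with eigenvalue $2+y$ and $y\in[\delta,2\delta]$. Put
$$x_j=(-1)^jX_{m+j}^\top v,\qquad\omega_j=(-1)^{j+1}\xi_{m+j}^\top v .$$
On the event (16), equation (8) gives $S_{m+j}=S_m+O(\epsilon)$ for $j<L$. So (9) becomes
$$x_{j+1}=(1+y)x_j+\epsilon\omega_j+b_j,\qquad\sum_{j<L}\|b_j\|^2=O(\epsilon^2).$$
The inequality $\|x+b\|^2\ge(1-\delta/2)\|x\|^2-2\|b\|^2/\delta$ yields
$$\|x_{j+1}\|^2\ge(1+\delta)\|x_j\|^2+\tfrac12\epsilon^2\|\omega_j\|^2+\rho\epsilon\langle x_j,\omega_j\rangle-2\|b_j\|^2/\delta ,$$
where $\rho=(2-\delta)(1+y)\le3$.

Sum this inequality up to any $j\in[L/2,L)$. The last three terms are controlled as follows.

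- By Lemma A.3 and Azuma's inequality, the terms $\frac12\epsilon^2\|\omega_l\|^2$ sum to at least $\alpha_2\epsilon$, except with probability $e^{-\alpha L}$.
- Apply (11) to $-\omega_l$ with $t=\Lambda/6$ and $\lambda$ a small multiple of $\Lambda$. The martingale terms sum to at least $-\frac\delta2\sum_{l<j}\|x_l\|^2-\alpha_2\epsilon/4$, except with probability $e^{-\alpha\Lambda}$.
- The terms involving $b_l$ sum to $O(\epsilon/\Lambda)$.

Outside the two exceptional events, (16) therefore implies
$$\|x_j\|^2\ge\frac\delta2\sum_{l<j}\|x_l\|^2+\frac{\alpha_2\epsilon}2\qquad(L/2\le j<L).$$
Iterating gives $\|x_{L-1}\|^2\ge\alpha\epsilon e^{\Lambda/5}$. This tends to infinity because $\Lambda\gg\log(1/\epsilon)$, contradicting the boundedness of $X$ before $\tau$.

A union bound over $m$ completes the proof, once the constant in the horizon $e^{\alpha\Lambda}$ is small enough. ∎

### A.5 The trajectory

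Fix a small $s_1\in(0,s_0)$, and let $\mathcal I$ be the set of epochs with $s_1\le\epsilon^2n\le2/\kappa$. In this subsection constants may also depend on $s_1$. Regard
$$N_n=P_*V_nV_n^\top P_*,\qquad N_n^*=N(\epsilon^2n)$$
and $K$ as positive definite operators on $\operatorname{range}P_*$. By (2), $N_n=\eta W_n^\top W_n+O(z_n)$. Write $\operatorname{sym}Z=(Z+Z^\top)/2$.

**Lemma A.5.** *On the event of Lemma A.4, except with additional probability $e^{-\Lambda}$,*
$$\|N_n-N_n^*\|^2\le\|N_m-N_m^*\|^2+o(1)\qquad\text{for all }n\in\mathcal I,\text{ where }m=\min\mathcal I .$$

*Proof.* Lemmas A.2 and A.4 show that all states in $\mathcal I$ are regular, and that
$$\max_{\mathcal I}z=o(1),\qquad\epsilon\sum_{\mathcal I}z^2=O(1),\qquad\epsilon\sum_{\mathcal I}\langle G,DG\rangle=o(1). \tag{17}$$
For the last bound before time $n_1$, note that the sum in Lemma A.2 gives $\sum\|\tilde G\|^2=O(1)$.

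**Step 1: negligible terms.** Call a sequence *negligible* if its partial sums over $\mathcal I$ are uniformly $o(1)$. Terms of size $O(\epsilon^2\bar z)$ or $O(\epsilon z^3)$ are negligible by (17).

So is $\epsilon$ times any linear function of $\tilde G$ whose coefficients are smooth in $V$. This follows by summation by parts, since $\tilde G=H'-H$, the matrix $H$ is bounded, and $V'-V=O(\epsilon\bar z)$.

Summing (10) now gives $\epsilon\sum_{\mathcal I}F=o(1)$. By Cauchy–Schwarz, terms of size $O(\epsilon z\sqrt F)$ are negligible as well.

**Step 2: the increment of $N_n$.** A step on task $i$ changes $VV^\top$ by
$$2\epsilon\operatorname{sym}(\tilde e_ic_i^\top)-(2\epsilon-\epsilon^2\|h_i\|^2)\,\tilde e_i\tilde e_i^\top .$$
By (4), up to negligible terms,
$$N'-N=2\epsilon\operatorname{sym}(P_*E\hat C^\top)-2\epsilon P_*EE^\top P_* .$$
Insert $E=V^{\dagger\top}G+(I-P)C$. The second summand contributes only negligible terms, because
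$$P_*(I-P)C=O(\sqrt F),\qquad P_*(I-P)C\hat C^\top=P_*(I-P)P_*CC^\top=O(F).$$

In the remaining linear term, write $G=\tilde G-\epsilon HJ+O(\epsilon\bar z)$. The part containing $\tilde G$ is negligible by Step 1. Since $P_*V^{\dagger\top}H=N^{-1}\hat C+O(z)$, what remains is $-2\epsilon^2\operatorname{sym}(N^{-1}\hat CJ\hat C^\top)$.

Replacing $J$ by $\bar J$ changes the partial sums by a martingale with $O(\epsilon^{-2})$ increments of size $O(\epsilon^2)$. By Azuma's inequality, it stays below $\epsilon^{1/4}$ except with probability $e^{-\Lambda}$. Moreover,
$$\bar J=\tfrac12\big(E_*^\top E_*-\operatorname{diag}(\|r_i\|^2)\big),\qquad\text{so}\qquad\hat C\bar J\hat C^\top=-K/2 .$$
Thus, up to negligible terms,
$$N'-N=\epsilon^2\operatorname{sym}(N^{-1}K)-\Omega,\qquad\Omega=2\epsilon P_*V^{\dagger\top}GG^\top V^\dagger P_*\succeq0. \tag{18}$$

Since $S\preceq M\preceq2+3\delta$, we have $2M^{-1}-I\preceq AD$. Hence
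$$\langle\Omega,2-N\rangle=2\epsilon\langle G,(2M^{-1}-I)G\rangle+O(\epsilon z^3)\le A\epsilon\big(\langle G,DG\rangle+z^3\big). \tag{19}$$
The right side is negligible by (17).

**Step 3: comparison with $N^*$.** For an eigenvalue $\lambda>0$ of $K$, the function $f(s)=\min\{\sqrt{2s\lambda},2\}$ is concave. Its derivative is $\lambda/f$ until it reaches $2$. Therefore
$$N_{n+1}^*-N_n^*=\epsilon^2(N_n^*)^{-1}K-\Omega_n^*, \tag{20}$$
where $0\preceq\Omega_n^*\preceq A\epsilon^2$ and $\langle\Omega_n^*,2-N_n^*\rangle=O(\epsilon^4)$.

Let $\Delta_n$ be the right side of (18) minus the right side of (20). We bound the three parts of $\langle N-N^*,\Delta\rangle$. Because $N^*$ commutes with $K$,
$$\big\langle N-N^*,\operatorname{sym}(N^{-1}K)-(N^*)^{-1}K\big\rangle=-\big\|\big(N^{1/2}(N^*)^{-1/2}-N^{-1/2}(N^*)^{1/2}\big)K^{1/2}\big\|^2\le0 .$$
Because $N^*\preceq2$ and $N\preceq2+3\delta$,
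$$-\langle N-N^*,\Omega\rangle\le\langle2-N,\Omega\rangle,\qquad\langle N-N^*,\Omega^*\rangle\le A\delta\epsilon^2 .$$
With (19), the partial sums of $\langle N-N^*,\Delta\rangle$ are bounded above by $o(1)$.

Finally, put $\Xi_n=N_m-N_m^*+\sum_{j=m}^{n-1}\Delta_j$. Then $\Xi_n=N_n-N_n^*+o(1)$ uniformly. By (17), $\sum\|\Delta_j\|=O(1)$ and $\max\|\Delta_j\|=o(1)$. Summing
$$\|\Xi_{j+1}\|^2-\|\Xi_j\|^2=2\langle N_j-N_j^*,\Delta_j\rangle+o(1)\|\Delta_j\|$$
proves the lemma. ∎

### A.6 Proofs of Theorem 2.4 and Corollary 2.6

Part (a) and the eigenvalue bounds in (b) follow from (2) and Lemmas A.2 and A.4.

Let $\theta_1>0$. Up to the first epoch with $\epsilon^2n\ge s_1$, both $\eta W_n^\top W_n$ and $N(\epsilon^2n)$ are $O(\sqrt{s_1})$. The constant here comes from Lemma A.2 and does not depend on $s_1$. Taking $s_1$ small and applying Lemma A.5 gives
$$\|\eta W_n^\top W_n-N(\epsilon^2n)\|\le\theta_1\qquad\text{for }\eta^{-2}\le n\le n_2:=\lfloor2/(\kappa\epsilon^2)\rfloor .$$

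Since $N(s)=2P_*$ for $s\ge2/\kappa$, we get $\ell_{n_2}\ge2-2\theta_1$. For $n\ge n_2$, (14) and $M=S+O(\epsilon)$ now give
$$\min\{2-2\theta_1+\alpha\epsilon^2(n-n_2),\,2\}-A\delta\preceq M_n\preceq2+3\delta .$$
Here $M_n=\eta W_nW_n^\top$, and $\alpha,A$ do not depend on $\theta_1$. Take $\theta_1$ to be a sufficiently small multiple of $\theta$. This proves (c). Together with $P_n=P_*+o(1)$, it also proves the rest of (b). ∎

For the corollary, $V/\sqrt2$ has Gram matrix $I+O(\delta)$, and its range is within $O(\eta\Lambda)$ of $\operatorname{range}P_*$. Let $U_n$ be the orthogonal polar factor of $V^\top W_{\rm SVD}^\top$. This gives the formula for $W_n$. The formula for $\Gamma_n$ follows from $H=V^\dagger(\hat C+O(\eta\Lambda))$. Substituting in (1) gives the remaining claims. ∎

## B Additional Results

**The cost of switching.** Consider any window of at least $\eta^{-4}$ epochs in the regime of Theorem 2.4(c). The average excess squared error $z^2$ over the window is $\Theta(\eta^2)$.

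The upper bound follows from (12) and (13). For the lower bound, sum the trace of (8) over the window. Since $\operatorname{tr}S$ changes by only $O(\delta)$, the average of $\|\tilde G\|^2$ is at least $\alpha\epsilon$. The claim follows from $\|\tilde G\|=O(z+\epsilon)$. Taking $\Lambda=\log^2(1/\eta)$ shows that the bound on $z_n^2$ in (13) is optimal up to logarithmic factors.

## C Limitations

The factor $\eta/2$ comes from moving scale out of the heads and into the shared layer. It protects against additive noise of a given size in that layer. It does not protect against random deletions, and it makes the heads more sensitive to additive noise. If $W$ is normalized before the noise is added, as in the theory of [1], Corollary 2.6 gives the slope $R(T)+o(1)$.

The theorem fixes the tasks and lets $\eta\to0$, and we do not track how the constants depend on the dimensions. It uses isotropic inputs, population gradients and no weight decay. We expect small minibatches or weight decay to stop the growth earlier. We ran no experiments, and we make no claim that this mechanism explains the GPT-2 results of [1] or cognitive reserve in people.
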